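# SIMULTANEOUS VARIANCE BOUNDS FOR THE DERIVATIVES OF SMOOTH KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Each of Müller's smooth optimum kernels minimizes the asymptotic variance of one derivative of a kernel estimate. We ask how small the variances of the derivatives of orders $0,\dots,m$ can be together, for fixed bandwidth and kernel support $[-1,1]$. The variance constants always satisfy $\sum_{j=1}^m(V_{j-1}/V_j)^{1/2}<\pi/2$, and Müller's kernels approach this bound as $m\to\infty$. The continuous limiting profiles of these ratios are characterized. For fixed moment conditions, the smallest factor within which one kernel can attain all $m+1$ minima is $(1.348\ldots)^m$, up to powers of $m$. For Müller's kernel of smoothness $m$ the factor is $(25/16)^{m+o(m)}$.

*AMS subject classification.* Primary 62G05; secondary 26D10, 26E10.

*Key words and phrases.* Choice of kernels, estimation of derivatives, quasianalyticity, entire functions of exponential type.

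**1. Introduction: one kernel for several derivatives.** Fix integers $\nu\ge0$ and $k>\nu+1$ of equal parity. Let $M_{\nu,k}$ be the set of real $\varphi\in L^2$ whose $\nu$th moment is $(-1)^\nu\nu!$ and whose other moments of order below $k$ vanish. Let $\mathcal K_m$ consist of those $\varphi\in M_{\nu,k}$ which vanish outside $[-1,1]$ and have $m$ generalized derivatives in $L^2(\mathbb R)$.

Suppose that $\varphi\in\mathcal K_m$ is used with bandwidth $b_n$ to estimate the $\nu$th derivative of a density or regression curve. The leading variance term of the $j$th derivative of the estimate is then proportional to $V_j/(nb_n^{2(\nu+j)+1})$, where

$$V_j=V_j(\varphi):=\int\varphi^{(j)}(x)^2\,dx,\qquad 0\le j\le m.$$

Müller (1984) showed that the minimum $v_j$ of $V_j$ over $\mathcal K_j$ is attained by a polynomial kernel $P_j=P_{\nu,k,j}$. (He assumes $\varphi^{(j)}$ continuous on $[-1,1]$, but his projection argument applies in $L^2$.) Related variational problems are treated by Granovsky and Müller (1991), Berlinet (1993), Yamasaki and Tanaka (2023), and Hindov et al. (2024). In each of them the criterion contains the norm of one derivative.

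An estimated curve is often inspected together with several of its derivatives, and $P_j$ changes with $j$. We therefore study the whole vector $(V_0,\dots,V_m)$. Put $a_j:=(V_j/V_{j-1})^{1/2}$ and

$$S_m(\varphi):=\sum_{j=1}^m\frac1{a_j},\qquad L_m(\varphi):=\max_{0\le j\le m}\frac{V_j(\varphi)}{v_j}.$$

Thus $L_m$ is the worst loss incurred by using $\varphi$ in place of all of $P_0,\dots,P_m$. To interpret $S_m$, smooth Gaussian white noise with $\varphi$ at bandwidth 1. By Rice's formula, the zeros of the $(j-1)$th derivative have mean spacing $\pi/a_j$. So $\pi S_m$ adds up the mean spacings of zeros, extrema, inflection points and so on.

Our first result (Theorem 2.4) holds for every $m$ and needs no moment conditions:

$$S_m(\varphi)<\pi/2.\tag{1.1}$$

No smaller constant serves for all $m$, since $S_m(P_m)\to\pi/2$. As a consequence, no variance of $P_m$ can be reduced by an exponential factor in $m$ unless another is increased by an exponential factor. Theorem 3.2 describes the possible exchanges, by giving a necessary and sufficient condition for a continuous nondecreasing function to be the limit of $a_{\lceil sm\rceil}/m$.

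Theorem 3.3 finds the best exchange for the criterion $L_m$:

$$\lim_{m\to\infty}\ \inf_{\varphi\in\mathcal K_m}L_m(\varphi)^{1/m}=1.348\ldots,\qquad \lim_{m\to\infty}L_m(P_m)^{1/m}=1.5625.\tag{1.2}$$

Hence $P_m$ can be improved exponentially, but an exponential loss is unavoidable. As in Müller's criterion, support and bandwidth are held fixed and the bias constant is not optimized. The results (1.2) are asymptotic in $m$, with $\nu$ and $k$ fixed.

Inequality (1.1) is a finite form of the Denjoy–Carleman theorem. Bounds of this kind, for supremum norms, go back to Carleman (1926) and Bang (1953); see Nazarov, Sodin and Volberg (2004). Bang's inequality, applied to the autocorrelation of $\varphi$, gives (1.1) with $e$ in place of $\pi/2$. For supremum norms and regular sequences of bounds, sharp asymptotic results are due to Hirschman (1950) and Matsaev and Sodin (2002), and the value $\pi/2$ is to be expected from their work. The point of (1.1) is that it has no remainder term and no regularity assumption.

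Several of our tools are classical. Harmonic estimation of Fourier transforms, and the construction of entire functions by discretizing a distribution of zeros, are presented in Koosis (1988, 1992). The choice of a zero-free interval in Theorem 3.3 is analogous to that of the Mhaskar–Rakhmanov–Saff number (Saff and Totik, 1997).

**2. A sharp bound for the variances.** In this section $m\ge1$, and $\varphi\ne0$ is a real function vanishing outside $[-1,1]$ with $m$ derivatives in $L^2(\mathbb R)$. Let $F(t):=\int\varphi(x)e^{itx}dx$, so that $2\pi V_j=\int t^{2j}|F|^2dt$. The Cauchy–Schwarz inequality gives $a_1\le\dots\le a_m$. Therefore

$$T(t):=\max_{0\le j\le m}\frac{|t|^j}{a_1\cdots a_j}$$

satisfies

$$\log T(t)=\sum_{j=1}^m\log^+\frac{|t|}{a_j},\qquad S_m=\int_0^\infty\frac{\log T(t)}{t^2}\,dt.\tag{2.1}$$

Let $F^*$ be the symmetric decreasing rearrangement of $|F|$. Since $|F|^2$ is real analytic, nonconstant and tends to zero, $F^*$ is positive, continuous and strictly decreasing on $[0,\infty)$. Put $D(r):=\log(F^*(0)/F^*(r))$.

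We write $p_y(x):=y/(\pi(x^2+y^2))$, and $\Theta$ denotes a random variable uniform on $(0,\pi/2)$. Constants $C$ may change from line to line but do not depend on $m$, $j$ or $\varphi$. Bounds containing $m^C$ are meant for $m\ge2$.

**LEMMA 2.1.** (a). *For real $x$ and $y>0$,*

$$\log|F(x)|\le y+(p_y*\log|F|)(x).$$

(b). *For every $R>0$, $\ E\,D(R/\sin\Theta)\le R$.*

PROOF. (a). Let $F_N$ be the Riemann sum for $F$ with step $\delta=2/N$. On the real line, $|F_N(t)|$ is a constant times a product of at most $N$ factors $|e^{i\delta t}-\zeta|$. We may assume $|\zeta|\ge1$, by dropping factors with $\zeta=0$ and replacing $\zeta$ by $1/\bar\zeta$ where necessary. For $|w|=1$ and $0<r<1$,

$$|rw-\zeta|^2-r|w-\zeta|^2=(1-r)(|\zeta|^2-r)\ge0.$$

The Poisson integral of $\log|e^{i\delta t}-\zeta|$ is thus

$$\log|e^{i\delta(x+iy)}-\zeta|\ge\log|e^{i\delta x}-\zeta|-\delta y/2.$$

Summation proves the assertion for $F_N$. The $F_N$ are uniformly bounded and converge pointwise to $F$, so Fatou's lemma proves it for $F$.

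(b). Put $\Delta:=\log(F^*(0)/|F|)$. For $\lambda>0$ the set $\Omega=\{\Delta<D(\lambda)\}$ has measure $2\lambda$, and $\int_\Omega\Delta=\int_{-\lambda}^\lambda D$.

By Riesz's rearrangement inequality (Lieb and Loss, 2001, Chapter 3), $\int_\Omega\int_{\Omega'}p_y(x-t)\,dt\,dx$ does not decrease when $\Omega,\Omega'$ are replaced by centered intervals of the same measures. Taking for $\Omega'$ the sublevel sets of $\Delta$, we get $\int_\Omega p_y*\Delta\ge\int_{-\lambda}^\lambda p_y*D$. Part (a) now gives

$$\int_{-\lambda}^{\lambda}(p_y*D-D)\le2\lambda y.$$

Since $D(t)=\int_0^\infty1\{|t|>r\}\,dD(r)$, the left side equals

$$\int_0^\infty\int_{|x|<\min(r,\lambda)}\int_{|t|>\max(r,\lambda)}p_y(x-t)\,dt\,dx\,dD(r).$$

Divide by $y$ and let $y\downarrow0$. Monotone convergence yields

$$\frac1{\pi\lambda}\int_0^\infty\log\left|\frac{r+\lambda}{r-\lambda}\right|dD(r)\le1.\tag{2.2}$$

For $w>0$ we have

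$$\int_0^{\pi/2}\log\left|\frac{1+w\sin\theta}{1-w\sin\theta}\right|\frac{d\theta}{\sin\theta}=\pi\arcsin\min(1,w).$$

For $w\le1$ this follows by comparing power series. For $w>1$, continue analytically through the upper half-plane and take real parts. Now put $\lambda=R\sin\Theta$ in (2.2) and take expectations. The result is

$$\frac2\pi\int_0^\infty\arcsin\min(1,R/r)\,dD(r)\le R,$$

and the left side is $E\,D(R/\sin\Theta)$. ∎

The next lemma lets us pass from values of $F^*$ to its moments without loss in the constant.

**LEMMA 2.2.** *Let $Z,U$ be independent, with $P(Z>z)=1/z$ for $z\ge1$ and $U$ uniform on $[-1,1]$. Put $\ell=\sqrt3/2$, $d=\sqrt{3/10}$ and*

$$X:=\sqrt{Z^2+d^2}+\ell U>0.$$

(a). $E(\log X\mid Z)\ge\log Z$.

(b). *$X$ is stochastically smaller than $\pi/(2\sin\Theta)$.*

PROOF. (a). Let $c^2=Z^2+d^2$ and $x=\ell^2/c^2<3/5$. Then

$$-2E\Big(\log\frac Xc\,\Big|\,Z\Big)=\sum_{n\ge1}\frac{x^n}{n(2n+1)}\le\frac x3+\frac{x^2}{10}+\frac{x^3}{21(1-x)}\le\frac{2x}5+\frac{2x^2}{25}.$$

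The last step uses $x/50+x^2/(21(1-x))\le1/15$ for $x\le3/5$. The right side is at most $-\log(1-2x/5)=-2\log(Z/c)$.

(b). Only tail probabilities at $r>\pi/2$ need to be compared. Note that $d<\ell$ and $\ell+d<\sqrt2<\pi/2$. Let $W=\cos2\Theta$ be independent of $U$. Then

$$P(X>r)\le E\big((r-\ell U)^2-d^2\big)^{-1/2}=E(r-\ell U-dW)^{-1}=\sum_{n\ge0}\frac{e_n}{(2n+1)r^{2n+1}},$$

where $e_n=(2n+1)E(\ell U+dW)^{2n}=E(\ell+dW)^{2n+1}/\ell$. On the other hand,

$$P\Big(\frac\pi{2\sin\Theta}>r\Big)=\frac2\pi\arcsin\frac\pi{2r}=\sum_{n\ge0}\frac{f_n}{(2n+1)r^{2n+1}},\qquad f_n=\binom{2n}n\Big(\frac\pi4\Big)^{2n}.$$

We have $e_0=f_0=1$, $e_1=6/5<\pi^2/8=f_1$ and $e_2=1.85625<3\pi^4/128=f_2$. Since $0<\ell+dW<\sqrt2$, we also have $e_{n+1}\le2e_n$. For $n\ge2$, $f_{n+1}/f_n\ge5\pi^2/24>2$. Hence $e_n\le f_n$ for all $n$. ∎

**LEMMA 2.3.** *Put $B_j:=\prod_{i=1}^ji(2m+1-i)=j!^2\binom{2m}j$. For $0\le j\le m$,*

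$$V_j(P_m)\le m^CB_j,\qquad \tfrac18\,4^jj!^2\le v_j\le m^C4^jj!^2.$$

PROOF. Let $w_m$ be the probability density proportional to $(1-x^2)^m$ on $[-1,1]$. Its Fourier transform is proportional to $t^{-m-1/2}J_{m+1/2}(t)$. For $0<\lambda<2\mu+1$ (Watson, 1944, §13.41),

$$\int_0^\infty\frac{J_\mu(t)^2}{t^{\lambda}}\,dt=\frac{\Gamma(\lambda)\,\Gamma(\mu+\frac{1-\lambda}2)}{2^\lambda\,\Gamma(\frac{1+\lambda}2)^2\,\Gamma(\mu+\frac{1+\lambda}2)}.$$

This gives

$$a_j(w_m)^2=\Big(j-\frac12\Big)\Big(2m-j+\frac32\Big)\frac{2m-2j+2}{2m-2j+1}.\tag{2.3}$$

As $V_0(w_m)\le C\sqrt m$, multiplication yields $V_j(w_m)\le m^CB_j$.

The $l$th moments of the functions $w_{m+i}^{(i)}$, $0\le i,l<k$, form a triangular matrix with bounded entries and diagonal $(-1)^ii!$. Hence some combination $\sum_{i<k}c_iw_{m+i}^{(i)}$ with $|c_i|\le C$ lies in $\mathcal K_m$. Its $m$th derivative is a polynomial of degree below $m+k$, so the combination equals $P_m$ by Lemmas 2.1 and 2.2 of Müller (1984). Since $V_{j+i}(w_{m+i})\le m^CB_j$, the first assertion follows. Taking $m=j$ in it gives the upper bound for $v_j$.

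Finally, let $\varphi\in\mathcal K_j$ and $n=\nu+j$. Integration by parts shows that the integral of $\varphi^{(j)}$ against the monic Chebyshev polynomial of degree $n$ is $\pm n!$. That polynomial is bounded by $2^{1-n}$ on $[-1,1]$. Thus $V_j\ge4^nn!^2/8$. ∎

**THEOREM 2.4.** (a). *Every real $\varphi\neq0$ vanishing outside $[-1,1]$ with $m\ge1$ derivatives in $L^2(\mathbb R)$ satisfies*

$$\sum_{j=1}^m\frac{\|\varphi^{(j-1)}\|_2}{\|\varphi^{(j)}\|_2}<\frac\pi2.$$

(b). *Suppose that $\varphi_m\in\mathcal K_m$ and $V_j(\varphi_m)\le e^{o(m)}B_j$ uniformly in $j\le m$. Then $S_m(\varphi_m)\to\pi/2$, and $V_j(\varphi_m)=e^{o(m)}B_j$ uniformly in $j\le m$. This applies in particular to $\varphi_m=P_m$.*

PROOF. (a). Write $a=a_1$. The function $\rho=(F^*)^2/(\pi V_0)$ is a probability density on $(0,\infty)$. Rearrangement does not increase even moments, so

$$\int_0^\infty r^{2j}\rho(r)\,dr\le(a_1\cdots a_j)^2.$$

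A density on $(0,\infty)$ bounded by $\rho(0)$ has second moment at least $1/(3\rho(0)^2)$, with equality only if it is uniform. Hence $\sqrt3\,a\rho(0)=e^{2\varepsilon}$ for some $\varepsilon>0$.

Given $Z$, the variable $aX$ of Lemma 2.2 is uniform on a subinterval of $(0,\infty)$ of length $\sqrt3\,a$. Restrict the moment integral to this interval. Jensen's inequality and Lemma 2.2(a) give, for $0\le j\le m$,

$$(a_1\cdots a_j)^2\ge e^{2\varepsilon}E\big((aX)^{2j}e^{-2D(aX)}\mid Z\big)\ge e^{2\varepsilon}(aZ)^{2j}\exp\big(-2E(D(aX)\mid Z)\big).$$

Therefore $\varepsilon+\log T(aZ)\le E(D(aX)\mid Z)$.

Since $a_j\ge a$, we have $E\log^+(aZ/a_j)=a/a_j$. As $D$ is increasing, (2.1) and Lemmas 2.2(b) and 2.1(b) yield

$$\varepsilon+aS_m\le E\,D(aX)\le E\,D\Big(\frac{\pi a}{2\sin\Theta}\Big)\le\frac{\pi a}2 .$$

(b). With $T$ formed from $\varphi_m$, and for a positive nondecreasing function $\alpha$ on $(0,1]$, define

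$$Q_m(t):=\frac1m\log T(mt),\qquad Q_\alpha(t):=\int_0^1\log^+\frac{|t|}{\alpha(s)}\,ds.\tag{2.4}$$

When $\log\alpha$ is integrable, we have for $t>0$

$$Q_\alpha(t)=\max_{0\le s\le1}\Big(s\log t-\int_0^s\log\alpha\Big),\tag{2.5}$$

and a given $s>0$ attains the maximum when $t=\alpha(s)$.

Take $\alpha(s)=\sqrt{s(2-s)}$. Then $\int_0^\infty Q_\alpha t^{-2}dt=\int_0^1ds/\alpha=\pi/2$. Moreover $(2m)^{-1}\log(B_j/m^{2j})\to\int_0^s\log\alpha$ whenever $j/m\to s$. Since $V_0\ge1/8$, the hypothesis gives $\liminf Q_m\ge Q_\alpha$. By (2.1), $S_m=\int_0^\infty Q_mt^{-2}dt$, so Fatou's lemma and (a) show that $S_m\to\pi/2$.

Suppose that $V_j\le e^{-2\eta m}B_j$ along a subsequence, with $\eta>0$ and $j/m\to s$. Along it,

$$\liminf Q_m(t)\ge\eta+s\log t-\int_0^s\log\alpha .$$

The right side exceeds $Q_\alpha(t)$ for positive $t$ near $\alpha(s)$. Fatou's lemma then gives $\liminf S_m>\pi/2$, contradicting (a). The statement about $P_m$ follows from Lemma 2.3. ∎

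**3. Attainable variances and the best single kernel.** We first construct kernels with prescribed variances.

**LEMMA 3.1.** *Let $u(x+iy)$ be continuous for $y\ge0$, harmonic for $y>0$ and even in $x$. Assume that*

$$u(0)=0,\qquad0\le\partial u/\partial y\le B,\qquad \lim_{y\to\infty}u(iy)/y=1,$$

*and that $u(t)+\log t$ is bounded above for $t>0$. Then there are $\varphi_m\in\mathcal K_m\cap\mathscr C^m(\mathbb R)$, $m\geq 2$, such that for $0\le j\le m$ and $t>0$,*

$$(m+t)^{-C}\,t^je^{mu(t/m)}\le V_j(\varphi_m)^{1/2}\le m^C\sup_{r>0}r^je^{mu(r/m)}.\tag{3.1}$$

*Here $C$ depends only on $u,\nu,k$.*

PROOF. The bounded harmonic function $\partial u/\partial y$ equals $\pi p_y*\sigma$ for an even function $\sigma$ with $0\le\sigma\le B$. It follows that

$$u(z)=\int_0^\infty\log|1-z^2/\xi^2|\,\sigma(\xi)\,d\xi.$$

Indeed, the difference of the two sides is harmonic, independent of $y$, even in $x$ and zero at the origin.

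Put $N(\xi)=\int_0^\xi\sigma(r/m)\,dr\le B\xi$. This function is unbounded, because $u(iy)/y\to1$. Choose $\xi_l$ with $N(\xi_l)=l$, $l\ge1$, and let $H(z):=\prod_l(1-z^2/\xi_l^2)$. For $\operatorname{Im}z>0$, integration by parts gives

$$\log|H(z)|-mu(z/m)=\int_0^\infty(N-\lfloor N\rfloor)\operatorname{Re}\Big(\frac1{\xi-z}+\frac1{\xi+z}-\frac2\xi\Big)d\xi.$$

For $z=iy$ the right side is nonpositive. As $|H(z)|\le H(i|z|)$, the function $H$ has exponential type at most 1.

For $z=t+i$ the right side is $O(\log(2+|t|))$, uniformly in $m$. To see this, use $0\le N-\lfloor N\rfloor\le\min(1,B\xi)$. Bound the three terms separately for $\xi\le2|z|$, and bound their sum by $3|z|^2/\xi^3$ for $\xi>2|z|$. Since $0\le\partial u/\partial y\le B$, we obtain

$$\big|\log|H(t+i)|-mu(t/m)\big|\le C_0\log(2+|t|).\tag{3.2}$$

Also, $|H(t+iy)|$ increases with $y\ge0$, because the zeros of $H$ are real.

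Fix an integer $q\ge C_0+k+1$, put $\kappa=1-1/m$, and define

$$\Phi(z):=H(\kappa z)\left(\frac{\sin(z/(qm))}{z/(qm)}\right)^q,\qquad F:=A\Phi,$$

where $A$ is the Taylor polynomial of order $k-1$ of $(-iz)^\nu/\Phi(z)$ at 0. Since $\xi_l\ge l/B$, we have $|\Phi|\ge1/2$ on a disc independent of $m$. So the coefficients of $A$ are bounded. By (3.2) and $\kappa^{-m}\le4$,

$$|t^jF(t)|\le m^C(1+|t|)^{-2}\sup_{r>0}r^je^{mu(r/m)}<\infty.$$

The function $F$ has type at most 1. By the Paley–Wiener theorem it is the transform of some $\varphi_m\in\mathscr C^m(\mathbb R)$ vanishing outside $[-1,1]$. The kernel is real, since $F(-t)=\overline{F(t)}$. It lies in $M_{\nu,k}$, since $F(t)=(-it)^\nu+O(t^k)$. This proves the upper bound.

For the lower bound, consider the $k$ points $z=(t+il)/\kappa$, $1\le l\le k$. As $|A^{(\nu)}(0)|=\nu!$, Lagrange interpolation shows that $|A(z)|\ge(2+t)^{-C}$ at one of them. At this point use (3.2), the monotonicity of $|H|$, and $|\sin w|\ge|\operatorname{Im}w|$. They give $|F(z)|\ge(2+t)^{-C}e^{mu(t/m)}$. Since $|z^jF(z)|\le e^{2k}(2V_j)^{1/2}$, the lower bound follows. ∎

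**THEOREM 3.2.** *Let $\alpha$ be continuous and nondecreasing on $[0,1]$ and positive on $(0,1]$. There are kernels $\varphi_m\in\mathcal K_m$ with $a_{\lceil sm\rceil}(\varphi_m)/m\to\alpha(s)$ for all $0<s<1$ if and only if*

$$\int_0^1\log\left|\frac{\alpha(s)+t}{\alpha(s)-t}\right|ds\le\pi t\qquad\text{for all }t>0.\tag{3.3}$$

PROOF. Let $\tau(t)$ be the left side of (3.3) divided by $\pi t$, extended as an even function. It is nonnegative and lower semicontinuous for $t\ne0$.

For $f(t)=\log^+(|t|/a)$ we have $f'\in L^2$. Therefore $\partial(p_y*f)/\partial y$ is the Poisson integral of

$$\frac1\pi\,\mathrm{p.v.}\!\int\frac{f'(\xi)}{\xi-t}\,d\xi=\frac1{\pi t}\log\left|\frac{a+t}{a-t}\right|.$$

Put $a=\alpha(s)$ and integrate in $y$ and $s$. Whenever $Q_\alpha$ is finite, we obtain

$$p_y*Q_\alpha-Q_\alpha=\int_0^yp_\eta*\tau\,d\eta.\tag{3.4}$$

*Sufficiency.* Letting $t\downarrow0$ in (3.3) gives $\int ds/\alpha\le\pi/2$ by Fatou's lemma. So $Q_\alpha$ is finite and continuous, and it equals $\log|t|$ plus a constant for large $|t|$. By (3.4), the function $u(x+iy)=y-(p_y*Q_\alpha)(x)$ satisfies the assumptions of Lemma 3.1 with $B=1$. Apply (3.1) with $t=m\alpha(j/m)$, and use (2.5). This gives

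$$\frac1{2m}\log\frac{V_j}{m^{2j}}=\int_0^{j/m}\log\alpha+o(1)$$

uniformly for $1\le j\le m$. The left side is convex in $j$, so its difference quotients $\log(a_j/m)$ converge to $\log\alpha(s)$ when $j/m\to s\in(0,1)$.

*Necessity.* Theorem 2.4(a) gives $a_j\ge2j/\pi$. Hence $Q_\alpha$ is finite, and dominated convergence shows that $Q_m\to Q_\alpha$. The convergence is locally uniform by monotonicity. Let $F$ be the transform of $\varphi_m$ and $G:=|F|/(2V_0)^{1/2}$. From $|t^jF(t)|\le(2V_j)^{1/2}$ we get $G\le1/T$.

Fix $0<s<1$ and let $j=\lceil sm\rceil$. Under the even probability density $t^{2j}|F(t)|^2/(2\pi V_j)$, the mean of $(|t|/a_j-a_j/|t|)^2$ is $a_{j+1}^2/a_j^2-1$, which tends to zero. So there are $t_m\to t_0:=\alpha(s)$ such that this density is at least $1/(2m)$ at $mt_m$. It follows that $G(mt_m)\ge m^{-1/2}/T(mt_m)$.

Apply Lemma 2.1(a) at $mt_m$, with $my$ in place of $y$. Dividing by $m$ and using Fatou's lemma, we find

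$$(p_y*Q_\alpha)(t_0)-Q_\alpha(t_0)\le y.$$

By (3.4) and lower semicontinuity, $\tau(t_0)\le1$. Thus $\tau\le1$ at all positive points of $[\alpha(0),\alpha(1)]$. Finally, $\tau$ increases on $(0,\alpha(0)]$ and decreases on $[\alpha(1),\infty)$, which proves (3.3). ∎

The function $\beta/\sin\beta+\log\cot(\beta/2)$ decreases from $\infty$ to $\pi/2$ on $(0,\pi/2]$. Define $\beta=0.2360\ldots$ and the constants $K,\Lambda$ by

$$\frac\beta{\sin\beta}+\log\cot\frac\beta2=\pi,\qquad K:=\frac2\pi\int_0^\beta\theta\cot\theta\,d\theta,\qquad\Lambda:=e^{2K}=1.348\ldots\tag{3.5}$$

**THEOREM 3.3.** *There is $C=C(\nu,k)$ such that for all $m\ge2$,*

$$m^{-C}\Lambda^m\le\inf_{\varphi\in\mathcal K_m}L_m(\varphi)\le m^C\Lambda^m.$$

*Müller's kernels satisfy $L_m(P_m)=(25/16)^{m+o(m)}$.*

PROOF. By Lemma 2.3 and Theorem 2.4(b), $L_m(P_m)=e^{o(m)}\max_{j\le m}\binom{2m}j4^{-j}$. The largest term in the expansion of $(1+1/4)^{2m}$ has $j\le m$, which gives the last assertion.

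For the two bounds put $R=2\sin\beta$ and

$$Q(t):=\begin{cases}t/2&0\le t\le2\\1+\log(t/2)&t\ge2.\end{cases}$$

*Lower bound.* Let $\varphi\in\mathcal K_m$ and $L=L_m(\varphi)$. Bernstein's inequality for functions of type 1 gives $F^*(0)=\sup|F|\ge|F^{(\nu)}(0)|\ge1$. By monotonicity of $F^*$, Lemma 2.3 and Stirling's formula,

$$F^*(r)^2\frac{r^{2j+1}}{2j+1}\le\pi V_j\le m^CL\,(2j/e)^{2j},$$

where $0^0=1$. For $r\ge mR$ choose $j=\min(m,\lfloor r/2\rfloor)$. We obtain

$$D(r)\ge mQ(r/m)-\tfrac12\log L-C\log m.$$

Lemma 2.1(b), with $mR$ in place of $R$, now gives

$$\tfrac12\log L\ge m\big(E\,Q(R/\sin\Theta)-R\big)-C\log m.$$

Splitting the expectation at $\Theta=\beta$, integrating by parts and using (3.5), we find

$$E\,Q(R/\sin\Theta)=\frac2\pi\Big(\beta+\int_0^\beta\log\frac{\sin\beta}{\sin\theta}\,d\theta+\sin\beta\,\log\cot\frac\beta2\Big)=R+K.$$

This proves the lower bound.

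*Upper bound.* The map $z=R\sin\zeta$ takes the strip $|\operatorname{Re}\zeta|<\pi/2$ conformally onto the plane slit along the real rays $|t|\ge R$. On this domain define, with the principal branch of the arctangent,

$$h(z):=\frac2{\pi R}\int_0^\beta\arctan(\cos\theta\tan\zeta)\cos\theta\,d\theta,\qquad u(z):=-\operatorname{Re}\int_0^zh.$$

The function $h$ is analytic, odd and real on $(-R,R)$, and $|\operatorname{Re}h|\le1/2$. For $\operatorname{Im}w\ge0$,

$$0\le\operatorname{Im}\arctan w=\tfrac12\log\left|\frac{w+i}{w-i}\right|\le\tfrac12\log\Big(1+\frac2{|1-|w||}\Big).$$

The integral $\int_0^\beta\log(1+2/|1-\lambda\cos\theta|)\,d\theta$ is bounded for $\lambda\ge0$. Hence $\partial u/\partial y=\operatorname{Im}h$ is nonnegative and bounded in the upper half-plane, and $u$ is Lipschitz there. As $y\to\infty$,

$$h(iy)\to\frac{2i}{\pi R}\int_0^\beta\cos\theta\,\log\cot\frac\theta2\,d\theta=\frac{2i}{\pi R}\Big(\sin\beta\,\log\cot\frac\beta2+\beta\Big)=i.$$

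Thus $u(iy)/y\to1$.

Next we compare $u$ with $-Q$ on the positive axis. On $(0,R)$ we have $(u+Q)'=1/2-h\ge0$. If $z$ tends to $t>R$ from above, then $\tan\zeta$ tends to $i(1-R^2/t^2)^{-1/2}$ from the right half-plane. The real part of the arctangent then tends to $\pi/2$ if $\sin\theta<R/t$, and to 0 if $\sin\theta>R/t$. So $\operatorname{Re}h\to\min(1/2,1/t)=Q'(t)$, and $u+Q$ is constant on $[R,\infty)$.

Integration by parts gives

$$\int_0^{\pi/2}\operatorname{arccot}(\cos\theta\tan\zeta)\cos\zeta\,d\zeta=\int_0^1\frac{\cos\theta\,dx}{\cos^2\theta+x^2\sin^2\theta}=\frac\theta{\sin\theta}.$$

The constant value of $u+Q$ is therefore $\int_0^R(1/2-h)=K$. We conclude that $u\le K-Q$ on $[0,\infty)$, and Lemma 3.1 applies.

For $0\le s\le1$ we have $s\log t-Q(t)\le s\log(2s/e)$. Hence (3.1) gives

$$V_j(\varphi_m)\le m^Ce^{2mK}(2j/e)^{2j}\le m^C\Lambda^m4^jj!^2.$$

Lemma 2.3 completes the proof. ∎

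For $\nu=0$, $k=2$, an elementary nonnegative kernel already achieves much of the improvement. Let

$$\chi(x)=\frac{\cosh\pi-\cosh\pi x}{\cosh\pi+\cosh\pi x},$$

and let $\psi_m$ be the density proportional to $\chi^m$ on $[-1,1]$. In the strip $|\operatorname{Im}x|\le1/2$ we have $\operatorname{Re}\cosh\pi x\ge0$, so $|\chi|\le1$. Cauchy's estimate gives $|(\chi^m)^{(j)}|\le2^jj!$ on the real line. The normalizing integral is $\chi(0)^{m+o(m)}$, with $\chi(0)=\tanh^2(\pi/2)$. By Lemma 2.3,

$$\limsup_{m\to\infty} L_m(\psi_m)^{1/m}\le\coth^4(\pi/2)=1.413\ldots$$

Table 1, computed from (2.3), shows both criteria for Müller's kernels at small $m$.

TABLE 1
*The criteria $S_m$ and $L_m$ for $P_{0,2,m}$.*

| $m$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| $S_m$ | 0.632 | 0.886 | 1.019 | 1.102 | 1.202 | 1.302 |
| $L_m$ | 1.20 | 1.43 | 2.12 | 2.94 | 6.20 | 29.2 |

Theorem 2.4(a) uses neither symmetry nor moments, so it also covers smooth boundary kernels. By translation and scaling, every nonzero kernel with $m$ derivatives in $L^2(\mathbb R)$ and support in $[a,b]$ satisfies $S_m<\pi(b-a)/4$.
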